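# Faster Error Bounded Solutions for POMDPs with a Fixed Number of States: Local Value Sketches and Regret Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected Value Approximation (EVA) solves a POMDP to a pre-specified error $\delta$, but comes with no bound on its cost. For a POMDP with $d+1$ states, known bounds on the size of a solution scale either as $\delta^{-d/2}$, by convexity, or as $\delta^{-m}$, when the reachable beliefs have covering dimension $m$. For fixed $d$, we give a deterministic algorithm that always meets the error bound and whose running time has exponent $\beta(m,d)\le m(1-2^{-d/m})$ in $1/\delta$. This is smaller than both $m$ and $d/2$ whenever $m<d$. For bounded rewards, the remaining factors are nearly linear in the number of action-observation pairs and polynomial, of degree $O(d)$, in the horizon and $\log(1/\delta)$. At the price of an additive term, only beliefs reached by nearly optimal actions need to be covered. With no covering assumption, the same algorithm attains exponent $d/2$ with only polylogarithmic dependence on the reward range, provided the value of being told the state is bounded. For stage-dependent models, we show that $\beta(m,d)$ is the best exponent for any algorithm that outputs a policy graph.

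## 1 Introduction

A planner for partially observable Markov decision problems (POMDPs) is *error bounded* if it accepts a number $\delta$ and returns a policy that loses at most $\delta$ against the optimum. The EVA algorithm of [Varakantham *et al.*, 2007] has this property. When it prunes value vectors with tolerance $\epsilon$, it loses at most $2\epsilon|\Omega|T$, where $\Omega$ is the observation set and $T$ is the horizon. Any $\delta$ can be met by shrinking $\epsilon$, so a stronger theorem has to control what meeting $\delta$ costs.

Earlier work offers two ways to bound this cost. (1) With $d+1$ states, the value function is a convex function of $d$ variables, so order $\delta^{-d/2}$ vectors approximate it [Dudley, 1974; Bronshtein and Ivanov, 1975]. (2) Planning takes time polynomial in the covering number of the reachable beliefs, at a radius proportional to $\delta$ [Hsu *et al.*, 2007]. For a set of dimension $m$, that number has order $\delta^{-m}$. These bounds have three weaknesses: (a) The first ignores reachability and the second ignores convexity. (b) Both pay for beliefs that only poor actions reach. (c) Both are polynomial in the reward range, so a single large penalty inflates them.

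We address these weaknesses with two techniques, for a fixed number of states and a given initial belief. The first, LVS (Local Value Sketches), is a planner. At each belief it expands, it stores a few vectors that describe the whole value function, finely near that belief and coarsely far from it. These vectors also certify the other beliefs at which they may be reused. LVS loses at most $\delta$ on every instance.

The second technique, regret packing, counts the beliefs that LVS expands. The resulting running time (Theorem 1) answers the three points above:

(a) Its exponent in $1/\delta$ is $\beta(m,d)\le m(1-2^{-d/m})$. At $m=d/2$, both earlier exponents equal $d/2$, and ours is at most $3d/8$.

(b) It suffices to cover the beliefs reached by actions within $\Delta$ of optimal, at an additive cost of order $\Delta^{-d/2}$.

(c) If covers are measured in logarithmic coordinates, the reward range is replaced, up to logarithms, by the value of being told the state. With $m=d$, this applies to every POMDP.

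LVS is given neither $m$, nor $\Delta$, nor a cover. Its time also carries a factor polynomial of degree $O(d)$ in the horizon, and we claim no improvement in that parameter. Theorem 2 shows that, for stage-dependent models, no algorithm that outputs a policy graph has a smaller exponent than $\beta(m,d)$.

## 2 Background: POMDPs

A POMDP has states $S$, with $|S|=n=d+1\ge2$, actions $A$, observations $\Omega$, an initial belief $b_0$, and stages $t=0,\dots,T-1$. The model may depend on the stage, and we drop the stage index when it is clear. Action $a$ has reward vector $R_a\in[R_{min},R_{max}]^S$. The entry $M_{a,o}(s,s')$ is the probability of moving from $s$ to $s'$ and observing $o$ under action $a$. Beliefs are row vectors. We write $\Pr(o|b,a)=bM_{a,o}\mathbf 1$ and, when this is positive, $b^{a,o}=bM_{a,o}/\Pr(o|b,a)$.

A *policy graph* has one layer of nodes per stage. A node specifies an action $a$ and, for each observation $o$, a successor node. Its *policy vector* is $R_a+\sum_oM_{a,o}g_o$, where the $g_o$ are the vectors of its successors. The convex hull $K_t$ of all stage-$t$ policy vectors satisfies
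$$K_T=\{0\},\qquad K_t=\operatorname{conv}\bigcup_{a\in A}\Big(R_a+\sum_oM_{a,o}K_{t+1}\Big).$$
The optimal value is $V_t(x)=\max_{g\in K_t}x\cdot g$. We use this formula on the whole hyperplane $\mathbb A=\{x:\sum_sx(s)=1\}$, whose direction space $H$ has dimension $d$. The *loss* of a policy with initial vector $g$ is $V_0(b_0)-b_0\cdot g$. The *gap* of an action is
$$\operatorname{gap}(b,a)=V_t(b)-b\cdot R_a-\sum_o\Pr(o|b,a)V_{t+1}(b^{a,o}).$$

Running time counts arithmetic operations and comparisons. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide factors that depend only on $d$. In an exponent, $O(d)$ hides an absolute constant.

**Scales:** Let $\Lambda=T(R_{max}-R_{min})$, fix $0<\delta\le\Lambda$, and put $J=\lceil\log_2(\Lambda/\delta)\rceil$. With $e_s$ the belief concentrated on $s$, define
$$G=\max\Big\{\delta,\ \max_{t}\max_{\text{beliefs }b}\Big(\sum_sb(s)V_t(e_s)-V_t(b)\Big)\Big\}\le\Lambda .$$
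The inner expression is the value of being told the current state once. Suppose that rewards are at most 1 and that each stage has an action with nonnegative reward in every state. Then $G\le\max\{\delta,T\}$, however large the penalties are. Subtracting $R_{min}$ from all rewards changes no loss, no gap, and neither scale. From now on we therefore assume $K_t\subseteq[0,\Lambda]^n$.

**Covering Profiles:** For $0<\Delta\le\infty$, let $B_t(\Delta)$ be the set of stage-$t$ beliefs reachable from $b_0$ by actions that each have gap at most $\Delta$. Let $C\ge1$ and $0<m\le d$.

- A set of beliefs has *linear profile* $(C,m)$ if, for every $r\in(0,1]$, it is a union of at most $Cr^{-m}$ sets of $\ell_\infty$-diameter at most $r$.
- It has *logarithmic profile* $(C,m)$ if the same holds for its image under $b\mapsto(\ln(b(s)+\delta/\Lambda))_{s\in S}$.

For example, suppose that all belief updates contract $\ell_\infty$-distances by a factor $\chi<1$. Beliefs that share their last $k$ actions and observations are then within $\chi^k$ of each other. So $B_t(\infty)$ has linear profile $(|A||\Omega|,m)$ whenever $m\ge\ln(|A||\Omega|)/\ln(1/\chi)$.

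Every set of beliefs has linear profile $(O(1),d)$ and logarithmic profile $(O((J+1)^d),d)$. For the latter, split the beliefs according to their largest coordinate, which is at least $1/n$. The other $d$ logarithmic coordinates range over intervals of length at most $J+1$, and they determine the remaining one in a Lipschitz manner. We call these two the *universal profiles*.

## 3 Local Value Sketches (LVS)

EVA approximates a value function with one tolerance everywhere. LVS fixes a belief and approximates each vector with a tolerance proportional to that vector's regret at the belief.

Fix a stage and write $K$, $V$ for $K_t$, $V_t$. For $x,y\in\mathbb A$, $v\in H$ and $\ell>0$, define
$$p_{x,\ell}(g)=\ell+V(x)-x\cdot g,$$
$$\rho_\ell(x,y)=\max_{g\in K}\left|\ln\frac{p_{y,\ell}(g)}{p_{x,\ell}(g)}\right|,\qquad \|v\|_{x,\ell}=\max_{g,g'\in K}\frac{v\cdot(g-g')}{p_{x,\ell}(g)+p_{x,\ell}(g')}.$$
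The function $p_{x,\ell}$ is affine, and is at least $\ell$ on $K$. The *regret distance* $\rho_\ell$ is a pseudometric, and $\|\cdot\|_{x,\ell}$ is a seminorm. A set is *$\tau$-separated* if its pairwise regret distances are at least $\tau$. We omit $\ell$ when it is fixed. Directly from the definitions,
$$\rho_{2\ell}\le\rho_\ell,\qquad \|v\|_{x,\ell}\le2\|v\|_{x,2\ell},\qquad \|v\|_y\le e^{\rho(x,y)}\|v\|_x. \tag{1}$$

A finite set $\Gamma$ of policy vectors is an *$(\eta,\theta)$-sketch at $(x,\ell)$* if for every $g\in K$ there is $g'\in K$ with
$$(1-\eta)g+\eta g'\in\operatorname{conv}\Gamma\qquad\text{and}\qquad p_{x,\ell}(g')\le\theta\,p_{x,\ell}(g). \tag{2}$$
The planner does not know $K$, so it estimates distances from a sketch. Put $\hat p(g)=\ell+\max_{\bar g\in\Gamma}x\cdot\bar g-x\cdot g$ and
$$D_\ell(x,y)=\max_{g,g'\in\Gamma}\frac{(y-x)\cdot(g-g')}{\hat p(g)+\hat p(g')}.$$

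Set $\ell_j=2^j\delta$ for $0\le j\le J$, so that $\ell_J\ge\Lambda$. Abbreviate $\rho_j=\rho_{\ell_j}$ and $D_j=D_{\ell_j}$. The remaining parameters are
$$\kappa=\frac1{200(T+J)},\qquad \eta_t=1-(1-\kappa)^{T-t}\le\frac1{200},\qquad \theta_t=3e^{12\kappa(T-t)}\le4 .$$
LVS keeps one cache for each stage $t$ and level $i$. It calls SOLVE$(0,b_0,0)$ and outputs the returned vector that is best at $b_0$. Each stored vector records its action and successors, so the output is a policy graph.

---

**Algorithm 1** SOLVE$(t,y,i)$

1. If $t=T$, return $\{0\}$.
2. If cache $(t,i)$ has an entry $(x,\Gamma)$ with $D_i(x,y)\le\kappa$, return $\Gamma$.
3. Set $A'=A$. For $j=J,J-1,\dots,i$:
   - For $a\in A'$ and each $o$ with $\Pr(o|y,a)>0$, set $\Gamma_{a,o}=$ SOLVE$(t+1,y^{a,o},j)$.
   - For $a\in A'$, set $q_a=y\cdot R_a+\sum_o\Pr(o|y,a)\max_{g\in\Gamma_{a,o}}y^{a,o}\cdot g$.
   - Remove from $A'$ every $a$ with $q_a\le\max_{a'\in A'}q_{a'}-2\ell_j$. A removed action keeps its sets $\Gamma_{a,o}$.
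4. Where $\Pr(o|y,a)=0$, set $\Gamma_{a,o}=\Gamma_{a,o'}$ for some $o'$ of positive probability.
5. Define, without enumerating it, $U=\operatorname{conv}\bigcup_{a\in A}(R_a+\sum_oM_{a,o}\Gamma_{a,o})$.
6. For $j=i,\dots,J$, define the cap $U_j=\{g\in U:y\cdot g\ge\max_{\bar g\in U}y\cdot\bar g-\ell_j\}$.
7. Set $\Gamma=\bigcup_j\text{KERNEL}(U_j)$. Store $(y,\Gamma)$ in cache $(t,i)$ and return $\Gamma$.

---

KERNEL is specified in Proposition 3. We first justify the test in step 2, then treat a single compression, and then bound the total error and cost.

**Proposition 1** *For fixed $\ell$ and $x,y\in\mathbb A$:*

*(a) $\|y-x\|_x\le e^{\rho(x,y)}-1$.*

*(b) If $\|y-x\|_x\le1/4$, then $\rho(x,y)\le3\|y-x\|_x$.*

*(c) For $0<\tau\le1/2$, a $\tau$-separated set within regret distance 1 of $x$ has at most $(30/\tau)^d$ points.*

**Proof.** Put $v=y-x$. Then $p_y(g)-p_x(g)=V(y)-V(x)-v\cdot g$.

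(a) Subtracting this identity at $g$ from the identity at $g'$ gives $v\cdot(g-g')\le(e^{\rho(x,y)}-1)(p_x(g)+p_x(g'))$.

(b) Let $\nu=\|v\|_x$, and let $g_x,g_y$ be optimal at $x,y$. We have $v\cdot g_x\le V(y)-V(x)\le v\cdot g_y$. The left inequality gives
$$p_y(g)-p_x(g)\ge-\nu(p_x(g)+\ell)\ge-2\nu p_x(g).$$
Taking $g=g_y$ shows that $p_x(g_y)\le2\ell$. The right inequality then gives
$$p_y(g)-p_x(g)\le\nu(2\ell+p_x(g))\le3\nu p_x(g).$$
Both $\ln(1+3\nu)$ and $-\ln(1-2\nu)$ are at most $3\nu$ for $\nu\le1/4$.

(c) By (a), the points lie within $e-1$ of $x$ in the seminorm $\|\cdot\|_x$. By (b) and (1), they are at least $\tau/(3e)$ apart in that seminorm. Comparing volumes modulo the kernel of the seminorm bounds their number by $(1+6e(e-1)/\tau)^d\le(30/\tau)^d$. ■

**Proposition 2** *Let $\Gamma$ be an $(\eta,\theta)$-sketch at $(x,\ell)$, with $\eta\le1/16$ and $1\le\theta\le4$. Then:*

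*(a) $\Gamma$ is an $(\eta,\theta)$-sketch at $(x,\ell')$ for every $\ell'\ge\ell$.*

*(b) $0\le V(x)-\max_{g\in\Gamma}x\cdot g\le\ell/4$.*

*(c) $\frac12\|y-x\|_x\le D_\ell(x,y)\le2\|y-x\|_x$ for all $y\in\mathbb A$.*

**Proof.** Part (a) holds because $\theta\ge1$. For (b), apply (2) to a vector that is optimal at $x$. The resulting point of $\operatorname{conv}\Gamma$ has regret at most $\eta\theta\ell\le\ell/4$.

By (b), $\frac34p_x\le\hat p\le p_x$ on $K$, which gives the upper bound in (c). For the lower bound, put $v=y-x$ and $D=D_\ell(x,y)$. The inequality $v\cdot(g-g')\le D(p_x(g)+p_x(g'))$ holds on $\Gamma$, and hence on $\operatorname{conv}\Gamma$. Let $g_1,g_2$ attain $\nu=\|v\|_x$, and put $\Sigma=p_x(g_1)+p_x(g_2)$. Take $\tilde g_k=(1-\eta)g_k+\eta g_k'$ from (2). Then
$$(1-\eta)\nu\Sigma=v\cdot(\tilde g_1-\tilde g_2)-\eta\,v\cdot(g_1'-g_2')\le D(1+3\eta)\Sigma+4\eta\nu\Sigma .$$
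Hence $\nu\le D(1+3\eta)/(1-5\eta)\le2D$. ■

For such a sketch, Propositions 1 and 2 give
$$D_\ell\le\tfrac18\ \Longrightarrow\ \rho_\ell\le6D_\ell,\qquad\qquad \rho_\ell\le1\ \Longrightarrow\ D_\ell\le4\rho_\ell. \tag{3}$$

The compression step is the standard kernel construction of [Agarwal *et al.*, 2004], applied to an implicit polytope.

**Proposition 3** *Let $N=\sum_{a,o}|\Gamma_{a,o}|$. In time $O(\kappa^{-d}N\log(2N))$, one can compute a set $\mathrm{KERNEL}(U_j)$ of $O(\kappa^{-d})$ policy vectors whose convex hull contains $(1-\kappa)U_j+\kappa c_j$ for some $c_j\in U_j$.*

**Proof.** There are three steps.

1. *Linear optimization.* To maximize $v\cdot g$ over $U_j$, project by $g\mapsto(y\cdot g,v\cdot g)$. The image of $U$ is the convex hull of $|A|$ Minkowski sums of polygons. Sorting edges computes it in time $O(N\log(2N))$. An optimum over the cap lies on an edge or at a vertex of this polygon. Each vertex lifts to a policy vector by one backup in a direction that exposes it. We thus obtain an optimum as a mixture of at most two policy vectors.

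2. *Coordinates.* Pick $z_0\in U_j$. Given $z_0,\dots,z_{k-1}$, search a basis of the orthogonal complement of their differences for a vector $v_k$ that is not constant on $U_j$. If there is none, these points affinely span $U_j$, and we stop. Otherwise let $z_k\in U_j$ maximize $|v_k\cdot(z-z_0)|$. For $z=z_0+\sum_k\xi_k(z_k-z_0)\in U_j$, applying $v_k$ gives $|\xi_k|\le1+\sum_{k'>k}|\xi_{k'}|$, so $|\xi_k|\le2^n$. Let $c_j$ be the centroid of the points $z_k$. In the coordinates $\xi$, the cap lies between two balls about $c_j$ whose radii $r_-<r_+$ depend only on $d$.

3. *Directions.* If $U_j$ is a point, return the vectors of its mixture. Otherwise optimize in each direction of a $\kappa r_-/(2r_+)$-net of the unit sphere, which has $O(\kappa^{-d})$ points. In any unit direction, the optimizer for the nearest net direction is within $\kappa r_-$ of optimal. The optimizers' convex hull therefore contains $c_j+(1-\kappa)(U_j-c_j)$. Return the policy vectors in their mixtures. ■

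**Proposition 4** *SOLVE$(t,y,i)$ returns an $(\eta_t,\theta_t)$-sketch at $(y,\ell_i)$. Consequently, the loss of LVS is at most $\delta$. Moreover, every call made by LVS has $y\in B_t(5\ell_i)$.*

**Proof.** We use backward induction on $t$, the case $t=T$ being immediate. Write $\eta=\eta_{t+1}$, $\theta=\theta_{t+1}$ and $p=p_{y,\ell_i}$. Steps 1–3 below show that a newly stored set is an $(\eta_t,\theta)$-sketch.

1. *Elimination.* In round $j$, Proposition 2(b) gives
$$q_a\le V_t(y)-\operatorname{gap}(y,a)\le q_a+\ell_j/4 .$$
An action removed in this round therefore has gap at least $\ell_j$. In particular, no optimal action is removed. If $j(a)$ is the last round in which $a$ takes part, it follows that
$$\ell_{j(a)}\le\ell_i+\operatorname{gap}(y,a). \tag{4}$$
An action that takes part in round $j<J$ survived round $j+1$, so its gap is at most $\frac94\ell_{j+1}\le5\ell_j$. In round $J$, every gap is at most $\Lambda\le\ell_J$.

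2. *Backup.* Let $g=R_a+\sum_oM_{a,o}g_o$ with $g_o\in K_{t+1}$. Take $g_o'$ from (2) for the sketch $\Gamma_{a,o}$, and put $g'=R_a+\sum_oM_{a,o}g'_o$. Then $\tilde g=(1-\eta)g+\eta g'$ lies in $U$. We have
$$p(g)=\ell_i+\operatorname{gap}(y,a)+E,\qquad E=\sum_o\Pr(o|y,a)\big(V_{t+1}(y^{a,o})-y^{a,o}\cdot g_o\big).$$
The corresponding sum for $g'$ is at most $\theta E+(\theta-1)\ell_{j(a)}$. By (4), $p(g')\le\theta p(g)$. Taking convex combinations gives such a $g'$ for every $g\in K_t$.

3. *Compression.* Let $\xi=\max_{\bar g\in U}y\cdot\bar g-y\cdot\tilde g$. Let $j\ge i$ be least with $\tilde g\in U_j$; it exists because $U_J=U$. Then $\ell_j\le\ell_i+2\xi$. Since $p(\tilde g)\ge\ell_i+\xi$,
$$p(c_j)\le p(\tilde g)-\xi+\ell_j\le2p(\tilde g)\le2(1+\eta\theta)p(g)\le\theta p(g).$$
The point $(1-\kappa)\tilde g+\kappa c_j$ lies in $\operatorname{conv}\Gamma$. It equals $(1-\eta_t)g+\eta_tg''$ for a convex combination $g''$ of $g'$ and $c_j$. This proves (2).

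4. *Reuse.* If step 2 of the algorithm returns a set stored at $x$, then $\rho_i(x,y)\le6\kappa$ by (3). Moving (2) from $x$ to $y$ multiplies $\theta$ by at most $e^{12\kappa}$, which gives $\theta_t$.

This completes the induction. The loss bound is Proposition 2(b) at the root. Finally, calls made in round $j\ge i$ have level $j$ and follow an action of gap at most $5\ell_j$. The last claim follows by induction along the chain of calls. ■

**Proposition 5** *The beliefs in cache $(t,i)$ are $(\kappa/4)$-separated under $\rho_i$. LVS can be implemented in time $O(|A||\Omega|\log(2|A||\Omega|)\,\kappa^{-O(d)})$ times the total number of cache entries.*

**Proof.** Sketches have $O((J+1)\kappa^{-d})$ vectors. Creating an entry takes at most $(J+1)|A||\Omega|$ recursive calls and $J+1$ kernels. By Proposition 3, it remains to perform step 2 in time $\kappa^{-O(d)}$ and to verify separation.

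For cache $(t,i)$ we maintain sets $X_i\supseteq\dots\supseteq X_J$, where $X_i$ holds all cached beliefs. There are two invariants:

- $X_j$ is $(\kappa/4)$-separated under $\rho_j$.
- For $j<J$, each $z\in X_j$ has a parent $x\in X_{j+1}$ with $D_{j+1}(x,z)\le\kappa$.

*Search.* Given $y$, let $Y_J$ consist of the $x\in X_J$ with $D_J(x,y)\le1/8$. For $j<J$, let $Y_j$ consist of the children $x$ of members of $Y_{j+1}$ with $D_j(x,y)\le1/8$.

We claim that $Y_j$ contains every $x\in X_j$ with $D_j(x,y)\le\kappa$. By (1), (3) and the triangle inequality, the ancestor $x_k$ of $x$ at level $k\ge j$ satisfies $\rho_k(x_k,y)\le6\kappa(J+1)<1/32$. Hence $D_k(x_k,y)\le1/8$ at each such level, which proves the claim. In particular, $Y_i$ decides step 2.

*Insertion.* Let $k$ be the least level at which some $x\in Y_k$ has $D_k(x,y)\le\kappa$, or $k=J+1$ if there is none. Insert $y$ into $X_i,\dots,X_{k-1}$. It is its own parent except at level $k-1$, where its parent is $x$ if $k\le J$. At each level $j<k$, every earlier point $x'\in X_j$ has $D_j(x',y)>\kappa$, and so $\rho_j(x',y)>\kappa/4$ by (3). Both invariants persist. Recursive calls touch only later stages, so the cache does not change between search and insertion.

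*Cost.* Any two beliefs have $\rho_J\le\ln2$. Members of $Y_j$ are within $\rho_j$-distance $3/4$ of $y$. A child $z$ of $x\in X_{j+1}$ has $\|z-x\|_{x,\ell_j}\le4\kappa$, and so $\rho_j(x,z)\le12\kappa$. By Proposition 1(c), the set $X_J$, each $Y_j$, and each set of children all have $O(\kappa^{-d})$ members. A search therefore takes $O((J+1)\kappa^{-2d})$ evaluations of $D$, each quadratic in the sketch size. ■

## 4 Regret Packing

It remains to count separated beliefs. A small ball in the regret distance can be long in some directions and short in others. We record its shape by a vector $\alpha\in[0,1]^d$, and count balls of that shape at the most favorable scale $u\in[0,1]$. This leads to
$$F_\alpha(u)=m(1-u)+\sum_{j=1}^d\min\{\alpha_j,(u-\alpha_j)_+\},\qquad \beta=\beta(m,d)=\max_{\alpha\in[0,1]^d}\ \min_{u\in[0,1]}F_\alpha(u).$$

**Proposition 6** *For $0<m\le d$, we have $\beta\le m(1-2^{-d/m})$, with equality if $m$ is an integer that divides $d$. Thus $\beta(d,d)=d/2$, and $\beta<\min\{m,d/2\}$ for $m<d$. Moreover, some $\alpha\in[0,1/2]^d$ has $\sum_j\alpha_j=\beta$ and $F_\alpha\ge\beta$ on $[0,1]$.*

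**Proof.** Let $f(u)=F_\alpha(u)-m(1-u)$ and $u_0=2^{-d/m}$. Almost everywhere, $f'(u)$ counts the intervals $[\alpha_j,2\alpha_j]$ that contain $u$. Integrating by parts on $[u_0,1]$, and using $\int_0^{u_0}f'(u)\,du/u\ge f(u_0)/u_0$, gives
$$d\ln2\ \ge\int_0^1\frac{f'(u)}u\,du\ \ge\ f(1)+\int_{u_0}^1\frac{f(u)}{u^2}\,du .$$
If $F_\alpha>m(1-u_0)$ everywhere, then $f(u)>m(u-u_0)$. The right side then exceeds $m\ln(1/u_0)=d\ln2$, a contradiction.

If $m$ is an integer dividing $d$, take $m$ copies of each of $2^{-1},\dots,2^{-d/m}$. Then $f(u)=m(u-u_0)_+$, which gives equality. The strict inequality $\beta<d/2$ for $m<d$ holds because $(1-2^{-k})/k$ is strictly decreasing in $k$.

For the last claim, take a maximizing $\alpha$ and replace each $\alpha_j$ by $\min\{\alpha_j,c\}$, where $0\le c\le1/2$. This does not decrease $F_\alpha(u)$ for $u\le2c$. At $c=1/2$, the new coordinates therefore sum to the new $F_\alpha(1)\ge\beta$. At $c=0$ they sum to 0. Choose $c$ so that they sum to $\beta$. For $u\ge2c$, we then have $F_\alpha(u)=m(1-u)+\beta\ge\beta$. ■

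**Proposition 7** *Equip $H$ with any Euclidean norm. Suppose that $B\subseteq\mathbb A$ is covered by at most $Cr^{-m}$ balls of radius $r$ for every $r\in(0,1]$. Suppose also that, for some vector $g_0$, we have $|V(y)-y\cdot g_0|\le L$ whenever $y$ is within Euclidean distance 2 of $B$. If $0<\ell\le L/2$ and $0<\tau\le1/2$, then every $X\subseteq B$ that is $\tau$-separated under $\rho_\ell$ satisfies*
$$|X|\lesssim C\tau^{-d}(L/\ell)^\beta\ln(L/\ell).$$

**Proof.** Translate and scale so that $g_0=0$ and $L=1$. If $K$ is a point, then $|X|\le1$. Otherwise let $\mu$ be Lebesgue measure on $K$ within its affine hull. Let $\mu_y$ be the probability measure with density proportional to $e^{y\cdot g/\ell}$ with respect to $\mu$, and let $\bar g_y\in K$ be its mean. Define $\Phi(y)\in H$ by $\langle\Phi(y),v\rangle=v\cdot\bar g_y$ for $v\in H$. Its derivative is symmetric, and
$$\langle\Phi'(y)v,v\rangle=\operatorname{Var}_{\mu_y}(v\cdot g)/\ell .$$

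*Step 1: estimates for $\Phi$.* Let $g_y$ be optimal at $y$, and let $Z=\{g\in K:V(y)-y\cdot g\le\ell\}$. For $k\ge1$, the vectors of regret at most $k\ell$ lie in $g_y+k(Z-g_y)$, so they have measure at most $k^n\mu(Z)$. Now sum over the shells of regret between $(k-1)\ell$ and $k\ell$, whose weight relative to $g_y$ is at most $e^{1-k}$. This shows that $\mu_y\gtrsim\mathrm{Unif}(Z)$ as measures, and that $V(y)-y\cdot\bar g_y\lesssim\ell$.

If $y$ is within distance 1 of $B$ and $v$ is a unit vector, then $v\cdot\bar g_y\le V(y+v)-V(y)+O(\ell)$. Hence
$$|\Phi(y)|\lesssim1\quad\text{within distance 1 of }B. \tag{5}$$

For any $v\in H$, let $\omega$ be the length of the range of $v\cdot g$ on $Z$. Shrink $Z$ by a factor 3 toward a maximizer of $v\cdot g$, and also toward a minimizer. Each copy has at least $3^{-n}$ of the measure of $Z$, and the values of $v\cdot g$ on the two copies differ by at least $\omega/3$. Thus $\operatorname{Var}_{\mu_y}(v\cdot g)\gtrsim\omega^2$.

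For $g\in K$, the point $g_y+\frac{\ell}{p_y(g)}(g-g_y)$ lies in $Z$. So $|v\cdot(g-g_y)|\le\omega p_y(g)/\ell$, which gives $\|v\|_y\le\omega/\ell$. Therefore
$$\langle\Phi'(y)v,v\rangle\gtrsim\ell\,\|v\|_y^2. \tag{6}$$

*Step 2: disjoint boxes.* By John's theorem [John, 1948], a seminorm in dimension $d$ is within a factor $\sqrt d$ of the square root of a positive semidefinite quadratic form. For each $x\in X$ there are thus orthonormal coordinates on $H$ and numbers $\sigma_j\ge0$ with
$$\frac1d\sum_j\sigma_j^2v_j^2\le\ell^2\|v\|_x^2\le\sum_j\sigma_j^2v_j^2 .$$
Define $\alpha(x)\in[0,1]^d$ by letting $\ell^{\alpha_j}$ be the point of $[\ell,1]$ nearest to $\sigma_j$.

Fix $u\in[0,1]$ and put $\lambda=\ell^{1-u}$. Let $E_x$ be the box centered at $x$ with half-sides $\frac\tau{8d}\min\{\lambda,\ell/\sigma_j\}$. For $y\in E_x$ we have $\|y-x\|_x\le\tau/8$, and so $\rho(x,y)<\tau/2$. The boxes are therefore disjoint. By (1) and (6), $\Phi'(y)\gtrsim\operatorname{diag}(\sigma_j^2/\ell)$ on $E_x$, in the positive semidefinite order.

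*Step 3: volumes.* The map $\Psi(y)=y+\lambda\Phi(y)$ is injective, because $\Phi'$ is positive semidefinite. By (5), the disjoint images $\Psi(E_x)$ lie within $O(\lambda)$ of $B$, in a set of volume $O(C\lambda^{d-m})$. On the other hand, the Jacobian formula gives
$$\operatorname{vol}\Psi(E_x)\gtrsim\tau^d\lambda^d\prod_j\min\Big\{1,\frac{\ell^u}{\sigma_j}\Big\}\Big(1+\frac{\sigma_j^2}{\ell^u}\Big).$$
The $j$-th factor is at least 1 if $\sigma_j\le\ell^u$ or $\sigma_j>1$. Otherwise it equals $\ell^{u-\alpha_j}+\ell^{\alpha_j}$. In every case it is at least $\ell^{\min\{\alpha_j,(u-\alpha_j)_+\}}$. Hence
$$\sum_{x\in X}\ell^{F_{\alpha(x)}(u)}\lesssim C\tau^{-d}\qquad\text{for every }u\in[0,1]. \tag{7}$$

Each $F_\alpha$ is $d$-Lipschitz and has minimum at most $\beta$. So $\ell^{F_\alpha(u)}\ge e^{-d}\ell^\beta$ on a subinterval of $[0,1]$ of length $1/(3\ln(1/\ell))$. Integrating (7) over $u$ proves the claim. ■

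**Proposition 8** *Let $B$ be a set of beliefs, let $\ell\ge\delta$, and let $X\subseteq B$ be $(\kappa/4)$-separated under $\rho_\ell$ at some stage.*

*(a) If $B$ has linear profile $(C,m)$, then $|X|\lesssim\kappa^{-O(d)}C(1+\Lambda/\ell)^\beta$.*

*(b) If $B$ has logarithmic profile $(C,m)$, then $|X|\lesssim\kappa^{-O(d)}C(1+G/\ell)^\beta$.*

**Proof.** (a) Apply Proposition 7 with the standard norm, $g_0=0$ and $L=O(\Lambda)+2\ell$. The logarithm is $O(J+1)$.

(b) Put $\zeta=\delta/\Lambda$. Round each $b(s)+\zeta$ down to a power of two $w_s$. This splits $B$ into at most $(J+2)^n$ cells. On one cell, use the norm $|v|^2=4\sum_s(v(s)/w_s)^2$. Two beliefs of the cell whose logarithmic coordinates differ by at most $r$ are within $4\sqrt n\,r$ in this norm. The covering hypothesis of Proposition 7 therefore holds with constant $O(C)$.

Take $g_0(s)=V(e_s)$. The function $V(y)-y\cdot g_0$ lies in $[-G,0]$ on beliefs and is $\Lambda$-Lipschitz in the $\ell_1$ norm. A point $y$ within distance 2 of the cell has $y(s)\ge-\zeta$ for all $s$. Normalizing its positive part gives a belief within $\ell_1$-distance $2n\zeta$ of $y$. Hence
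$$|V(y)-y\cdot g_0|\le G+2n\delta\le(2n+1)G .$$
Apply Proposition 7 with $L=(2n+1)G+2\ell$, and sum over the cells. ■

**Theorem 1** *Fix $d\ge1$. For every POMDP with $d+1$ states and every $0<\delta\le\Lambda$, LVS returns a policy graph with loss at most $\delta$ at $b_0$. Put*
$$W=|A||\Omega|\log(2|A||\Omega|)\,(T+J)^{O(d)}.$$
*The following hold for all $0<\Delta\le\infty$, $C\ge1$ and $0<m\le d$, none of which LVS needs to know.*

*(a) If every $B_t(\Delta)$ has linear profile $(C,m)$, the running time is*
$$O\Big(W\big[\,C(\Lambda/\delta)^{\beta(m,d)}+(\Lambda/\Delta)^{d/2}\,\big]\Big).$$

*(b) If every $B_t(\Delta)$ has logarithmic profile $(C,m)$, the running time is*
$$O\Big(W\big[\,C(G/\delta)^{\beta(m,d)}+(G/\Delta)^{d/2}\,\big]\Big).$$

*(c) With no covering assumption, the running time is $O(W(G/\delta)^{d/2})$.*

**Proof.** The loss bound is Proposition 4. By Propositions 4 and 5, cache $(t,i)$ is a $(\kappa/4)$-separated subset of $B_t(5\ell_i)$. If $5\ell_i\le\Delta$, bound its size by Proposition 8 with the assumed profile. Otherwise $\ell_i>\Delta/5$, and we use the universal profile, for which $\beta=d/2$. Summing over the $T(J+1)$ caches and applying Proposition 5 gives (a) and (b). Part (c) is (b) with $\Delta=\infty$ and the universal logarithmic profile. ■

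For a fixed discount factor $\gamma<1$ and rewards in $[0,1]$, truncate at $T=O_\gamma(\log(1/\delta))$ and use the stage rewards $\gamma^tR_a$. If the reachable beliefs have linear profile $(C,m)$, part (a) with $\Delta=\infty$ gives loss $\delta$ in time $C|A||\Omega|\,\delta^{-\beta(m,d)}$, up to logarithmic factors.

## 5 Tightness

The next result shows that the exponent in parts (a) and (b) of Theorem 1 is forced by the size of the output.

**Theorem 2** *For every $d\ge1$ there are constants $c,C>0$ with the following property. For all $0<m\le d$ and $0<\epsilon\le1/2$, there is a stage-dependent POMDP with $d+1$ states, two actions, two observations, rewards in $\{0,1\}$ and horizon $O(\log(1/\epsilon))$ such that:*

*(a) Every $B_t(\infty)$ has both linear and logarithmic profile $(C,m)$.*

*(b) Every policy graph with loss less than $c\epsilon$ has at least $c\epsilon^{-\beta(m,d)}$ nodes in some layer.*

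**Proof.** Take $\alpha$ from the last claim of Proposition 6, and set
$$k_j=\lfloor\alpha_j\log_2(1/\epsilon)\rfloor,\qquad N_j=2^{k_j},\qquad h_j=\epsilon^{1-\alpha_j}.$$
Then $N_jh_j\le\epsilon^{1-2\alpha_j}\le1$ and $h_j/N_j\ge\epsilon$.

The hidden state is uniform on $\{0,\dots,d\}$ and never changes. Actions affect only rewards. A *test of state $j$ with strength $\xi$* produces $o\in\{-1,1\}$ with probability $e^{o\xi/2}/(2\cosh(\xi/2))$ in state $j$, and with probability $e^{-o\xi/2}/(2\cosh(\xi/2))$ in every other state. It adds $o\xi$ to $z_j=\ln(b(j)/b(0))$ and leaves the other coordinates of $z$ unchanged. There are three phases.

1. For each $j\ge1$, run $k_j$ tests with strengths $h_j,2h_j,\dots,2^{k_j-1}h_j$. Rewards are zero.
2. Repeat these tests, and run one further test of strength $h_j$ for each $j$. Rewards are zero.
3. For each $j\ge1$, one action pays 1 in state $j$ only, and the other pays 1 in state 0 only. The observation is constant.

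The strengths for each $j$ sum to at most $2N_jh_j\le2$. So all posterior probabilities are $\gtrsim1$, and each observation sequence of the first two phases has probability within a constant factor of uniform.

(a) At all times, $z_j$ is a multiple of $h_j$ of size at most $2\epsilon^{1-2\alpha_j}$. At scale $r=\epsilon^{1-u}$, with $u\in[0,1]$, the possible vectors $z$ are therefore covered by $O(\epsilon^{-e(u)})$ cubes of side $r$, where
$$e(u)=\sum_j\min\{\alpha_j,(2\alpha_j-u)_+\}=\beta-F_\alpha(u)+m(1-u)\le m(1-u).$$
This is $O(r^{-m})$ cubes. For $r<\epsilon$, there are only $O(\epsilon^{-\beta})=O(r^{-m})$ possible vectors in all. The belief and its logarithmic coordinates are Lipschitz functions of $z$, uniformly in $\delta/\Lambda$.

(b) Phase 1 has $N=\prod_jN_j\ge2^{-d}\epsilon^{-\beta}$ histories, and they give distinct vectors $z$. Suppose that the layer following this phase has at most $N/2$ nodes. Then there are at least $N/4$ disjoint pairs of histories whose two members reach the same node.

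Order one such pair so that $z_j'\ge z_j+2h_j$ for some $j$. At least a fraction $1/(2N_j)$ of the phase 2 sequences add exactly $-z_j-h_j$ to coordinate $j$: negate the first history's outcomes for state $j$, and let the extra test give $-1$. After such a sequence, coordinate $j$ is $-h_j$ for one history and at least $h_j$ for the other.

The graph takes the same phase 3 actions in both cases. In one of them it loses $|b(j)-b(0)|\gtrsim h_j$. The pair thus contributes $\gtrsim h_j/(NN_j)\ge\epsilon/N$ to the expected loss, and all pairs together contribute $\gtrsim\epsilon$. Taking $c$ small enough completes the proof. ■

On these instances, with $\delta=c\epsilon/2$, Theorem 1 gives time $\delta^{-\beta}$ up to logarithmic factors, so the two theorems match. Theorem 2 concerns policy graphs. It does not limit algorithms that output only the value, or policies that track the belief during execution.

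## 6 Related Work

Pruning with a tolerance appears in [Zhang and Liu, 1997] and [Feng and Hansen, 2001]. Our starting point, [Varakantham *et al.*, 2007], proves the bound $2\epsilon|\Omega|T$ and proposes combining such pruning with restrictions to reachable beliefs. Theorems 1 and 2 determine the accuracy exponent that this combination of ideas can reach. The closest complexity results are those of [Hsu *et al.*, 2007] and [Zhang *et al.*, 2014], from which we take the idea of a search that reuses work at nearby beliefs. Their bounds are in terms of covers in a fixed norm. They remain useful for large state spaces, where our factor $(T+J)^{O(d)}$ is prohibitive. Focusing on nearly optimal play follows [Kurniawati *et al.*, 2008], and our elimination rule is of the kind in [Even-Dar *et al.*, 2006]. Memory lower bounds based on Fano's inequality are given in [Kutay *et al.*, 2026].

Several of our tools come from geometry. The exponent $d/2$ is due to [Dudley, 1974; Bronshtein and Ivanov, 1975], and its role in pruning for optimal control is studied in [Gaubert *et al.*, 2011]. The regret distance is a relative of the Hilbert metric, whose balls support the approximation hierarchies of [Arya *et al.*, 2017; Abdelkader and Mount, 2018]. Those hierarchies are built for a given convex body, whereas LVS explores only part of a body defined by a recursion. The cache adapts navigating nets [Krauthgamer and Lee, 2004]. The exponential measures in Proposition 7 and their Jacobian follow [Klartag, 2006], and $\Psi$ is the map of [Minty, 1962]. Multiplicative cells, as in Proposition 8, are standard in approximation schemes [Papadimitriou and Yannakakis, 2000].

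## 7 Summary

For a fixed number of states, convexity and reachability together give a better accuracy exponent than either gives alone. LVS meets any pre-specified error bound at the initial belief. When the reachable beliefs have covering dimension $m$, its running time has exponent $\beta(m,d)\le m(1-2^{-d/m})$, which is optimal for policy graphs in stage-dependent models. Up to an additive term, only nearly optimal play needs to be covered. With logarithmic covers, or with exponent $d/2$, large penalties cost only polylogarithmic factors as long as $G$ stays bounded. We have not evaluated LVS experimentally, and reducing its dependence on the horizon remains open.

## References

[Abdelkader and Mount, 2018] A. Abdelkader and D. M. Mount. Economical Delone sets for approximating convex bodies. In *SWAT*, 2018.

[Agarwal *et al.*, 2004] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *JACM*, 51, 2004.

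[Arya *et al.*, 2017] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. In *SODA*, 2017.

[Bronshtein and Ivanov, 1975] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16, 1975.

[Dudley, 1974] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

[Even-Dar *et al.*, 2006] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[Feng and Hansen, 2001] Z. Feng and E. Hansen. Approximate planning for factored POMDPs. In *ECP*, 2001.

[Gaubert *et al.*, 2011] S. Gaubert, W. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms. In *CDC-ECC*, 2011.

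[Hsu *et al.*, 2007] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *NIPS*, 2007.

[John, 1948] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[Klartag, 2006] B. Klartag. On convex perturbations with a bounded isotropic constant. *GAFA*, 16, 2006.

[Krauthgamer and Lee, 2004] R. Krauthgamer and J. R. Lee. Navigating nets: Simple algorithms for proximity search. In *SODA*, 2004.

[Kurniawati *et al.*, 2008] H. Kurniawati, D. Hsu, and W. S. Lee. SARSOP: Efficient point-based POMDP planning by approximating optimally reachable belief spaces. In *RSS*, 2008.

[Kutay *et al.*, 2026] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

[Minty, 1962] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

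[Papadimitriou and Yannakakis, 2000] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[Varakantham *et al.*, 2007] P. Varakantham, R. T. Maheswaran, T. Gupta, and M. Tambe. Towards efficient computation of error bounded solutions in POMDPs: Expected value approximation and dynamic disjunctive beliefs. In *IJCAI*, 2007.

[Zhang and Liu, 1997] N. L. Zhang and W. Liu. A model approximation scheme for planning in partially observable stochastic domains. *JAIR*, 7, 1997.

[Zhang *et al.*, 2014] Z. Zhang, D. Hsu, and W. S. Lee. Covering number for efficient heuristic-based POMDP planning. In *ICML*, 2014.
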